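# Cost Robust Optimization over Integers with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetzmann, Stiller and Telha reduce the cost robust counterpart of an integer program, in which at most $\Gamma$ coefficients deviate, to a modified deterministic problem with piecewise linear costs. To preserve the ratio $\rho$ of an algorithm for the modified problem, they call it about $U$ times. Here $U$ bounds the cost deviation of a single variable and may be exponential in the input size.

We show that for minimization and every $\rho>1$, already $2+\log_\rho U$ calls preserve the ratio. For fixed $\rho>1$, the ratio $\rho+\varepsilon$ takes $\mathcal O(\log\frac1\varepsilon+\log\log n)$ calls, whatever the size of the numbers. Given sufficiently many variables, both bounds are optimal for deterministic black-box reductions up to constant factors.

For maximization, suppose that variables and costs are non-negative and that every coefficient retains a fraction $\beta>0$ of its value. For $\rho>1$ we obtain the ratio $1+(\rho-1)/\beta$ with $1+\lceil 1/(\rho-1)\rceil$ calls. No black-box reduction has a better ratio when $\rho\Gamma$ is an integer, and we determine the best black-box ratio in the remaining cases as well. This corrects the guarantees previously stated for maximization with $\rho>1$. As an application we give an FPTAS for Unbounded Knapsack with robustness in both costs and weights, provided that no cost can become negative.

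## 1 Introduction

The costs in an integer program are rarely known exactly when a decision is due. Robust optimization responds by fixing a set of scenarios and judging each solution by the least favorable of them.

Take a buyer who orders whole pallets from $n$ suppliers. Each supplier may raise its price, but no more than $\Gamma$ are expected to do so at once. The buyer's exposure is the sum of the $\Gamma$ largest possible surcharges, and each surcharge grows with the number of pallets ordered.

For binary variables, Bertsimas and Sim [3] reduce such a problem to $n+1$ deterministic ones. Goetzmann, Stiller and Telha [5] carried the idea over to general integers. Their main theorem [5, Theorem 3] states the following:

- Given a $\rho$-approximation for a modified problem with piecewise linear costs, and bounds $u_j$ on an optimal solution, the robust problem can be $\rho$-approximated with $\mathcal O(U)$ calls. Here $U=\max_j u_jd_j$, and $d_j$ is the possible deviation of the $j$-th coefficient.

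This reduction is only pseudopolynomial. For non-negative problems, Theorems 4–6 of [5] offer three faster variants. The first needs $\rho=1$ and a convexity assumption. The second gives the ratio $\rho+\varepsilon$ for minimization with $\mathcal O(\varepsilon^{-1}\log U)$ calls. The third claims the ratio $2\rho$ for maximization with $\mathcal O(\log U)$ calls, if $c_j-d_j\ge\beta c_j$ for a constant $\beta>0$.

**Our Contribution:** With the same modified problem we prove the following.

- For minimization and $\rho>1$, the ratio $\rho$ is preserved with $2+\log_\rho U$ calls, under the hypotheses of [5, Theorem 3]. If nominal objective values are non-negative, we obtain a trade-off for all target ratios $\sigma\ge\rho\ge1$. For $\sigma>\rho$ the number of calls is bounded independently of $U$ (Theorem 3).
- For bounded $\sigma$ and sufficiently many variables, this trade-off is optimal among deterministic black-box reductions up to a constant factor (Theorems 7 and 8).
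- For non-negative maximization problems with $\beta>0$ and $\rho>1$, the ratio $1+(\rho-1)/\beta$ takes $1+\lceil1/(\rho-1)\rceil$ calls. For $\rho\ge2$ these are two calls. For $\rho=1$ the ratio $2$ of [5] becomes $1+\varepsilon$, with $1+\lceil 1/(\beta\varepsilon)\rceil$ calls (Theorem 9). For fixed $\beta\in(0,1)$, these numbers of black-box calls are optimal up to a constant factor (Theorem 13).
- For non-negative maximization we determine the best black-box ratio for all $\rho$, $\Gamma$ and $\beta\ge0$ (Theorems 10 and 12). This leads to an FPTAS for Unbounded Knapsack with uncertain costs and weights when $d\le c$ (Theorem 14). The algorithms of [5] for this problem are pseudopolynomial.

The reduction splits the robust objective into the modified objective and a term $\Gamma\vartheta$, where $\vartheta$ is a threshold. Only the first part suffers the approximation error. In minimization, this leaves room to overestimate $\vartheta$ by a factor $\rho$ for free. In maximization, $\Gamma\vartheta$ is subtracted, which magnifies the error.

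The proofs in [5] overlook the second effect. Let $X=\{0,1\}^2$, $c=(4,4)$, $d=(3,3)$ and $\Gamma=1$. A 2-approximation for the modified problem may always return at most one item. Such a solution has robust value at most $1$, while the optimum is $5$. So for maximization with $\rho>1$, neither $\rho$ nor $2\rho$ can be guaranteed in general. The minimization case and the case $\rho=1$ of [5, Theorem 3] are unaffected.

**Related Work:** For binary problems, the $n+1$ calls of [3] were reduced to $n-\Gamma+2$ in [2] and to $\lceil(n-\Gamma)/2\rceil+1$ in [9]. Poss [10] extends the method to uncertainty sets given by knapsack constraints. Adelhütte and Liers [1] obtain polynomially many calls for nonlinear problems with special structure.

The threshold formula for the sum of the largest entries underlies [3, 5]. It also underlies work on minimum norm optimization by Chakrabarty and Swamy [4], who guess thresholds up to a factor $1+\varepsilon$. The integral form we use appears in [7]. Binary search on the exponent of the optimal value is due to Hassin [6].

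For general integer variables, [5] is the closest work we know. We are not aware of an earlier polynomial reduction to the modified problem that preserves every ratio $\rho>1$, nor of lower bounds for such reductions.

**Structure of the paper.** Section 2 treats minimization, with lower bounds in Section 2.1. Section 3 treats maximization, with lower bounds in Section 3.1 and the application to Unbounded Knapsack in Section 3.2.

## 2 Uncertainty in the Objective: Minimization

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$ and $z^+=\max\{z,0\}$, and $\mathbb 1_S$ for the incidence vector of $S$. All data and ratios are rational. The two problems below are those of [5].

**Definition 1 (Cost Robust Counterpart).** *Let $X\subseteq\mathbb Z^n$, $c\in\mathbb Q^n$, $d\in\mathbb N^n$ and $\Gamma\in[n]$. The* Cost Robust Counterpart (CRC) *is to minimize (with sign $+$) or maximize (with sign $-$)*
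$$f(x)=c^{\mathrm T}x\pm\max_{|S|\le\Gamma}\sum_{j\in S}d_j|x_j|\qquad\text{over }x\in X .$$

**Definition 2 (Modified Problem).** *A* query *is a pair $(c',\alpha)$ with $c'\in\mathbb Q^n_{\ge0}$ and $\alpha\ge0$. Its objective is*
$$H(x)=c^{\mathrm T}x\pm\sum_{j\in[n]}(c'_j|x_j|-\alpha)^+ .$$
*A $\rho$-*oracle *returns $x\in X$ such that, for all $x'\in X$, we have $H(x)\le\rho H(x')$ for minimization and $\rho H(x)\ge H(x')$ for maximization.*

We assume that the CRC has an optimal solution $x^*$, of value OPT. By $U\ge1$ we denote a known integer with $d_j|x_j^*|\le U$ for all $j$. For the query $(d,\vartheta)$ we write $h_\vartheta$ for the objective and $x_\vartheta$ for the answer.

Our algorithms return the answer with the best value of $f$. Otherwise they only do elementary arithmetic, so we count oracle calls. For $\eta>0$ put
$$\Lambda(r,\eta)=\log_r\Big(1+\frac{r-1}{\eta}\Big)\quad(r>1),\qquad \Lambda(1,\eta)=\frac1\eta .$$

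**Theorem 3 (Minimization Problems).** *Consider a minimization CRC with a $\rho$-oracle.*

*(a) If $\rho>1$, a $\rho$-approximation can be computed with at most $2+\log_\rho U$ calls.*

*(b) Suppose $c^{\mathrm T}x\ge0$ on $X$. Let $\sigma\ge\rho\ge1$ and $N=\min\{n/\Gamma,U\}$. A $\sigma$-approximation can be computed with*
$$\mathcal O\big(1+\Lambda(\rho,\ \sigma-\rho+1/U)+\log\log(4N)\big)$$
*calls, where the hidden constant is absolute. If $\sigma>\rho$, no bound $U$ is needed, and one may put $U=\infty$.*

The proof uses two lemmas, of which the first is standard. For $y\in\mathbb N^n$ let $y_{(1)}\ge y_{(2)}\ge\dots$ be the sorted entries, continued by zeros. For real $s>0$ put
$$\operatorname{top}_s(y)=\sum_{\ell\in[n]}\big(y_{(\ell)}-y_{(\ell+1)}\big)\min\{\ell,s\}.$$
For integral $s$ this is the sum of the $s$ largest entries.

**Lemma 4.** *For all $\vartheta\ge0$ we have $\operatorname{top}_s(y)\le s\vartheta+\sum_j(y_j-\vartheta)^+$, with equality for $\vartheta=y_{(\lfloor s\rfloor+1)}$.*

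*Proof.* Let $\nu(t)=|\{j:y_j>t\}|$. The left side is $\int_0^\infty\min\{\nu(t),s\}\,dt$. The right side is $\int_0^\vartheta s\,dt+\int_\vartheta^\infty\nu(t)\,dt$. For the stated $\vartheta$ we have $\nu(t)>s$ if $t<\vartheta$, and $\nu(t)\le s$ otherwise. □

Throughout, let $y^*=(d_j|x^*_j|)_j$ and $\vartheta^*=y^*_{(\Gamma+1)}$. Thus $\vartheta^*$ is an integer in $[0,U]$, and $\Gamma\vartheta^*\le\operatorname{top}_\Gamma(y^*)$.

For $r\ge1$, $\delta\ge0$ and $W\in\mathbb N$, the *$(r,\delta,W)$-ladder* is the increasing sequence
$$t_1=0,\qquad t_{k+1}=\lfloor rt_k+\delta W\rfloor+1 .$$
Its *length* $K$ is the number of indices $k$ with $t_k\le W$.

**Lemma 5.**

*(i) For each integer $v\in[0,W]$ there is $k\in[K]$ with $t_k\le v\le t_{k+1}-1\le rt_k+\delta W$.*

*(ii) If $W\ge1$, then $\Lambda(r,\delta+1/W)<K\le1+2\Lambda(r,\delta+1/W)$. If also $r>1$, then $K\le2+\log_rW$.*

*(iii) If $1\le\kappa\le5r^2$, then $\Lambda(r,\eta/\kappa)\le20\Lambda(r,\eta)+5$.*

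*Proof.* For (i), take the last $k$ with $t_k\le v$.

For (ii), the inequality $t_{k+1}\le rt_k+\delta W+1$ gives
$$W<t_{K+1}\le(\delta W+1)\sum_{i=0}^{K-1}r^i ,$$
which is the lower bound. Next, $t_{k+1}$ is at least the average of $t_k+1$ and $rt_k+\delta W$. With $\bar r=(1+r)/2\ge\sqrt r$ we get
$$W\ge t_K\ge\frac{\delta W+1}{2}\sum_{i=0}^{K-2}\bar r^{\,i}.$$
For $r=1$ this is the upper bound. For $r>1$ it gives $\bar r^{K-1}\le1+(r-1)/(\delta+1/W)$, and the upper bound follows. The last claim holds because $t_2\ge1$ and $t_{k+1}>rt_k$.

For (iii), the case $r=1$ is clear. Otherwise put $a=(r-1)/\eta$. If $r\le2$, use $1+\kappa a\le(1+a)^{\kappa}$ and $\kappa\le20$. If $r>2$, use $1+\kappa a\le\kappa(1+a)$ and $\log_r\kappa<5$. □

*Proof of Theorem 3.* By Lemma 4, $f(x)\le\Gamma\vartheta+h_\vartheta(x)$ for all $x$ and $\vartheta$, and $\mathrm{OPT}=\Gamma\vartheta^*+h_{\vartheta^*}(x^*)$. Moreover, $h_\vartheta(x^*)$ is non-increasing in $\vartheta$. So for $\vartheta\ge\vartheta^*$,
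$$f(x_\vartheta)\le\Gamma\vartheta+\rho\,h_{\vartheta^*}(x^*)=\rho\,\mathrm{OPT}+\Gamma(\vartheta-\rho\vartheta^*).\tag{2.1}$$

(a) Take the $(\rho,0,U)$-ladder and call the oracle with $\vartheta=t_{k+1}-1$ for all $k\in[K]$. By Lemma 5(i), one of these thresholds lies in $[\vartheta^*,\rho\vartheta^*]$. Now apply (2.1) and Lemma 5(ii).

(b) We first compute an integer $W$ with
$$\vartheta^*\le W\le U\qquad\text{and}\qquad\Gamma W\le4\rho^2\,\mathrm{OPT}.\tag{2.2}$$
Since $c^{\mathrm T}x^*\ge0$, we have $\Gamma\vartheta^*\le\mathrm{OPT}$. One call yields $A=f(x_0)$, and
$$\mathrm{OPT}\le A\le h_0(x_0)\le\rho\,h_0(x^*)\le\rho\,\frac n\Gamma\,\mathrm{OPT}.$$

Let $I=\lceil\log_2N\rceil+3$ and $w_i=\min\{U,A/\Gamma\}\,(2\rho)^{-i}$ for $i=0,\dots,I$. Call $i$ *high* if $\vartheta^*\le2\rho w_i$, and *low* if $\Gamma\lfloor4\rho^2w_i\rfloor\le4\rho^2\mathrm{OPT}$. An index may be both.

The index $0$ is high. The index $I$ is low: if $N=n/\Gamma$, then $\Gamma w_I\le A/(\rho N)\le\mathrm{OPT}$, and if $N=U$, then $4\rho^2w_I<1$.

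One call with threshold $w_i$ certifies one of the two properties:

- If $f(x_{w_i})\le2\rho\Gamma w_i$, then $\Gamma\vartheta^*\le\mathrm{OPT}\le2\rho\Gamma w_i$. So $i$ is high.
- Otherwise $\mathrm{OPT}>\Gamma w_i$, so $i$ is low. Indeed, $\mathrm{OPT}\le\Gamma w_i$ would imply $\vartheta^*\le w_i$, and (2.1) would give $f(x_{w_i})\le(\rho+1)\Gamma w_i$.

Binary search therefore finds, with $\lceil\log_2I\rceil$ calls, a high index $i$ such that $i+1$ is low. As $2\rho w_i=4\rho^2w_{i+1}$, the number $W=\min\{U,\lfloor4\rho^2w_{i+1}\rfloor\}$ satisfies (2.2).

Now put $\delta=(\sigma-\rho)/(4\rho^2)$. Call the oracle with the thresholds $t_{k+1}-1$, $k\in[K]$, of the $(\rho,\delta,W)$-ladder. One of them lies in $[\vartheta^*,\rho\vartheta^*+\delta W]$. By (2.1) and (2.2), its answer costs at most $\rho\,\mathrm{OPT}+\delta\Gamma W\le\sigma\,\mathrm{OPT}$.

If $W=0$, then $K=1$. Otherwise $\delta+1/W\ge(\sigma-\rho+1/U)/(4\rho^2)$, and Lemma 5(ii) and (iii) bound $K$ as claimed. □

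*Remark.* For $\rho>1$ the sign condition in (b) is automatic. The answer $x$ to a query with $c'=0$ satisfies $c^{\mathrm T}x\le\rho c^{\mathrm T}x$, so $0\le c^{\mathrm T}x\le\rho c^{\mathrm T}x'$ for all $x'\in X$. Also, the proof uses $U$ only through $\vartheta^*\le U$. Hence (a) can be run with $\max\{1,\lfloor f(x_0)/\Gamma\rfloor\}$ in place of $U$, and the algorithm for the bounds $u_j$ required in [5] is unnecessary.

### 2.1 Lower Bounds for Minimization

Our algorithms use only $c'=d$. The lower bounds allow all queries.

**Definition 6 (Black-Box Reduction).** *A* black-box reduction *is given $c,d,\Gamma,\rho$ and valid bounds $u_j$ on the variables. It learns about $X$ only through adaptively chosen queries, and its own computation is unrestricted. It has* ratio *$\sigma$ if, for every $X$ and every $\rho$-oracle, it outputs a $\sigma$-approximate point of $X$. A randomized reduction must do so with probability at least $2/3$. Calls are counted in the worst case.*

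All instances in this section have $X\subseteq\mathbb N^n$, $c\ge0$ and $u_jd_j\le U$. Surplus variables are fixed to zero.

**Theorem 7.** *Let $1\le\rho\le\sigma$, $U\ge\sigma+1$ and $W=\lfloor(U-1)/\sigma\rfloor$. Let $K$ be the length of the $(\rho,\sigma-\rho,W)$-ladder. For $n\ge4\Gamma+\lceil\rho\rceil K$, every randomized black-box reduction for minimization with ratio $\sigma$ needs at least $(2K-3)/9$ calls. Moreover,*
$$20K+5\ge\Lambda(\rho,\ \sigma-\rho+1/U).$$

*Proof.* Put $\delta=\sigma-\rho$. Since $W\ge U/(4\sigma)$, we have $\delta+1/W\le5\rho(\delta+1/U)$. So the last claim follows from Lemma 5(ii) and (iii).

Let $r=\lceil\rho\rceil$, and let $D$ be a positive integer such that $\rho D/r$ is integral. We use a set $Y$ of $4\Gamma$ variables with $c_j=0$, $d_j=1$, and a set $Z$ of $rK$ variables with $c_j=\Gamma/D$, $d_j=0$. For $k\in[K]$ put $a_k=D(W-t_k)$. Define *hidden points* and *decoys* by
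$$p^{k,i}=t_k\mathbb 1_Y+a_k\mathbb 1_{\{i\}},\qquad z^{k,S,T}=t_{k+1}\mathbb 1_S+\frac\rho r\,a_k\mathbb 1_T ,$$
where $i\in Z$, $S\subseteq Y$ with $|S|=\Gamma$, and $T\subseteq Z$ with $|T|=r$. As $t_{K+1}\le\sigma W+1\le U$, the bounds $u_j=U$ on $Y$ and $u_j=DW$ on $Z$ hold for all these points. We have
$$f(p^{k,i})=\Gamma W,\qquad f(z^{k,S,T})=\rho\Gamma(W-t_k)+\Gamma t_{k+1}>\sigma\Gamma W .$$
Let $X_0$ be the set of all decoys. On $X_0\cup\{p^{k,i}\}$ the reduction must output $p^{k,i}$.

Fix a query. Let $S$ consist of $\Gamma$ variables of $Y$ with the smallest values $c'_j$, and let $\lambda=\max_{j\in S}c'_j$. Let $T$ consist of $r$ variables of $Z$ with the smallest values $c'_j$. Say that the query *exposes* $(k,i)$ if $i\in T$, or if
$$\alpha<\lambda t_{k+1}\quad\text{and}\quad\big(k=1\ \text{ or }\ \alpha>\lambda t_{k-1}\big).\tag{2.3}$$
At most two values of $k$ satisfy (2.3). We claim that $H(z^{k,S,T})\le\rho H(p^{k,i})$ if $(k,i)$ is not exposed.

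First consider $Z$. The functions $\varphi_j(v)=c_jv+(c'_jv-\alpha)^+$ are convex and vanish at $0$. Since $i\notin T$, we have $\varphi_j(v)\le\varphi_i(v)$ for $j\in T$ and $v\ge0$. Hence
$$\sum_{j\in T}\varphi_j(\rho a_k/r)\le\rho\,\varphi_i(a_k).$$

On $Y$ the decoy pays at most $\Gamma(\lambda t_{k+1}-\alpha)^+$, and the hidden point pays at least $3\Gamma(\lambda t_k-\alpha)^+$. If $\alpha\ge\lambda t_{k+1}$, the decoy pays nothing. Otherwise $k\ge2$ and $\alpha\le\lambda t_{k-1}$. The definition of the ladder gives
$$t_{k+1}-t_k\le\rho(t_k-t_{k-1})+1\le(\rho+1)(t_k-t_{k-1}).$$
Therefore $\lambda t_{k+1}-\alpha\le(\rho+2)(\lambda t_k-\alpha)\le3\rho(\lambda t_k-\alpha)$. This proves the claim.

So a $\rho$-oracle for $X_0\cup\{p^{k,i}\}$ may answer every non-exposing query with a fixed minimizer of $H$ on $X_0$. Choose $(k,i)$ uniformly at random. Fix the random bits of a reduction with $q$ calls, and consider its run against these fixed minimizers. Each query of that run exposes $(k,i)$ with probability at most $3/K$. Its output equals $p^{k,i}$ with probability at most $1/K$. If neither happens, the actual run is the same and fails. Thus $(3q+1)/K\ge2/3$. □

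*Remark.* For $\rho=1$ one variable in $Z$ suffices, because $z^{k,S,T}$ and $p^{k,i}$ then agree on $Z$. Exact black-box optimization therefore needs $\Omega(U)$ calls already for $n=4\Gamma+1$. So the condition $\rho>1$ in Theorem 3(a) is essential.

**Theorem 8.** *Let $b=\lceil\sigma\rceil+1$ and $\min\{n/\Gamma,U\}\ge b^{2^{q+2}}$. Then no deterministic black-box reduction for minimization attains ratio $\sigma$ with $q$ calls, even with an exact oracle.*

*Proof.* Let $c=0$, $d=\mathbb 1$ and $E=2^{q+1}-1$. Then $b^E\le U$ and $n\ge(q+1)\Gamma b^E$. We may assume that no query is repeated.

An adversary maintains integers $L<R$, a vector $v$ with entries at most $b^L$, and a set $X_0$ of decoys. Each decoy has at least $\Gamma$ entries of size at least $b^R$. Initially $L=0$, $R=E$, $v=0$ and $X_0=\{b^E\mathbb 1_{[\Gamma]}\}$.

Given a query, let $S$ consist of $\Gamma$ variables outside the support of $v$ with the smallest values $c'_j$. Put $\lambda=\max_{j\in S}c'_j$ and $M=\lfloor(L+R)/2\rfloor$.

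- If $\lambda b^M\le\alpha$, add the decoy $z=v+b^M\mathbb 1_S$ and set $R:=M$. Here $H(z)=H(v)$.
- Otherwise add the decoy $z=v+b^R\mathbb 1_S$, which has $H(z)\le H(v)+\Gamma\lambda b^E$. Then choose $\Gamma b^E$ variables outside $S$ and outside the support of $v$. Set them to $b^{M+1}$ in $v$, and set $L:=M+1$. Each of them raises $H(v)$ by at least $\lambda b^{M+1}-\alpha\ge\lambda$.

The bound on $n$ ensures that enough variables remain. In both cases $H(z)\le H(v)$ holds for the updated $v$. The adversary answers with a minimizer of $H$ on the current $X_0$. All later decoys and the final $v$ are componentwise at least the updated $v$, and $H$ is monotone. So the answer remains optimal.

A call turns the gap $R-L=2^j-1$ into $2^{j-1}-1$. After at most $q$ calls we thus still have $R>L$, and every decoy costs at least $\Gamma b^R>\sigma\Gamma b^L\ge\sigma f(v)$. The answers are exact both for $X_0$ and for $X_0\cup\{v\}$. An output outside $X_0$ is infeasible for the first set. An output in $X_0$ is not $\sigma$-approximate for the second. □

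For bounded $\sigma$, and with $n$ and $U$ as in Theorem 7, the two theorems together match Theorem 3(b) up to a constant factor. We leave open whether randomization can remove the $\log\log$ term.

## 3 Uncertainty in the Objective: Maximization

Throughout this section we assume
$$X\subseteq\mathbb N^n,\qquad c\ge0,\qquad d\le\gamma c,\qquad\text{where }\gamma=1-\beta\text{ and }0\le\beta<1.\tag{3.1}$$
For $\beta>0$ this is the setting of [5, Theorem 6]. For $\beta=0$ it says that no coefficient can become negative.

Now $h_\vartheta(x^*)$ is non-decreasing and concave in $\vartheta$. Lemma 4 gives
$$f(x)\ge h_\vartheta(x)-\Gamma\vartheta\qquad\text{and}\qquad\mathrm{OPT}=h_{\vartheta^*}(x^*)-\Gamma\vartheta^* .\tag{3.2}$$

**Theorem 9 (Maximization Problems).** *Assume (3.1) with $\beta>0$, and let $\sigma\ge\rho$ and $\sigma>1$. With $1+\lceil1/(\sigma-1)\rceil$ calls to a $\rho$-oracle, the maximization CRC can be approximated within*
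$$1+\frac{\sigma-1}{\beta}.$$
*No bounds on the variables are needed.*

For $\rho>1$ one may take $\sigma=\rho$. For $\rho=1$ the choice $\sigma=1+\beta\varepsilon$ gives the ratio $1+\varepsilon$.

*Proof.* First query $c'=0$, and let $G$ be the nominal value of the answer. Put $\omega=\gamma G/\Gamma$. Then query $(d,\vartheta)$ for
$$\vartheta=k\,(1-1/\sigma)\,\omega,\qquad k=1,\dots,\lceil1/(\sigma-1)\rceil .$$
Let $B$ be the best robust value found. All objectives used are non-negative on $X$, so each answer is also $\sigma$-approximate. The first call gives
$$c^{\mathrm T}x^*\le\sigma G\qquad\text{and}\qquad B\ge\beta G .$$
By (3.2), every queried threshold satisfies
$$h_\vartheta(x^*)\le\sigma h_\vartheta(x_\vartheta)\le\sigma(B+\Gamma\vartheta).\tag{3.3}$$

If $\vartheta^*\ge\omega$, then $\mathrm{OPT}\le\sigma G-\gamma G\le(\sigma-1+\beta)B/\beta$, as claimed.

So let $\vartheta^*<\omega$. The last threshold is at least $\omega/\sigma$. Let $\vartheta$ be the first threshold that is at least $\vartheta^*/\sigma$. Then
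$$0\le\sigma\vartheta-\vartheta^*\le(\sigma-1)\omega .$$
It suffices to show
$$\mathrm{OPT}\le\sigma B+(\sigma-1)\gamma G,\tag{3.4}$$
because $G\le B/\beta$ and $\sigma+(\sigma-1)\gamma/\beta=1+(\sigma-1)/\beta$.

If $\vartheta\ge\vartheta^*$, monotonicity and (3.3) give $\mathrm{OPT}\le\sigma B+\Gamma(\sigma\vartheta-\vartheta^*)$. This implies (3.4).

If $\vartheta<\vartheta^*$, put $\lambda=\vartheta/\vartheta^*\in[1/\sigma,1)$ and $M=h_{\vartheta^*}(x^*)$. We have $M\le c^{\mathrm T}x^*\le\sigma G$ and $h_0(x^*)=(c-d)^{\mathrm T}x^*\ge\beta M$. By concavity,
$$h_\vartheta(x^*)\ge\lambda M+(1-\lambda)\beta M=(\beta+\gamma\lambda)M .$$
Insert this in (3.3) and divide by $\sigma\lambda$. Since $B-\beta M/\sigma\ge B-\beta G\ge0$ and $1/\lambda\le\sigma$, we get
$$\Gamma\vartheta^*\ge\frac{\gamma M}{\sigma}-\frac1\lambda\Big(B-\frac{\beta M}{\sigma}\Big)\ge\frac{\gamma M}\sigma-\sigma B+\beta M .$$
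Hence $\mathrm{OPT}=M-\Gamma\vartheta^*\le\sigma B+\gamma M(1-1/\sigma)$, which again implies (3.4). □

When $\rho\Gamma$ is not an integer, more calls buy a better ratio. They can also cover the case $\beta=0$. Let $m=\lfloor\rho\Gamma\rfloor$ and
$$R=\max\Big\{\frac{\rho(m-\gamma\Gamma)}{\beta m},\ \frac{\rho(m+1-\gamma\Gamma)}{m+1-\gamma\rho\Gamma}\Big\},\qquad\tau=\frac{\gamma\rho\Gamma}{m+1-\gamma\rho\Gamma}.\tag{3.5}$$
The first term is omitted if $m=\Gamma$, and it is $\infty$ if $m>\Gamma$ and $\beta=0$. Always $R\ge\rho$. For $\beta>0$, both terms are at most $(\rho-\gamma)/\beta=1+(\rho-1)/\beta$, and $R$ equals this number if $\rho\Gamma$ is an integer.

**Theorem 10.** *Assume (3.1) and $R<\infty$. Given a $\rho$-oracle, the maximization CRC can be approximated within $R$ with $U+1$ calls. For $0<\varepsilon<1$ it can be approximated within $R/(1-\varepsilon)$ with at most $2+\log_{1+\varepsilon/\tau}U$ calls. All queries have $c'=d$.*

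*Proof.* We evaluate $x^*$ against the larger budget $\rho\Gamma$. For real $s>0$ let $F(s)=c^{\mathrm T}x^*-\operatorname{top}_s(y^*)$. Put $V=F(\rho\Gamma)/\rho$ and $\vartheta^\circ=y^*_{(m+1)}$. Lemma 4 gives $V=h_{\vartheta^\circ}(x^*)/\rho-\Gamma\vartheta^\circ$. So by (3.2),
$$f(x_\vartheta)\ge V-\Gamma(\vartheta-\vartheta^\circ)\qquad\text{for }\vartheta\ge\vartheta^\circ.\tag{3.6}$$

Let $a_\ell=y^*_{(\ell)}-y^*_{(\ell+1)}\ge0$ and $e=c^{\mathrm T}x^*-d^{\mathrm T}x^*/\gamma\ge0$. Then
$$F(s)=e+\frac1\gamma\sum_{\ell\in[n]}a_\ell\big(\ell-\gamma\min\{\ell,s\}\big),\tag{3.7}$$
and all terms are non-negative. Compare the coefficients of $a_\ell$ for $s=\Gamma$ and $s=\rho\Gamma$:

- For $\ell\le\Gamma$ they are equal.
- For $\Gamma<\ell\le m$ their quotient is $(\ell-\gamma\Gamma)/(\beta\ell)$, which is largest at $\ell=m$.
- For $\ell\ge m+1$ it is $(\ell-\gamma\Gamma)/(\ell-\gamma\rho\Gamma)$, which is largest at $\ell=m+1$.

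Hence $\mathrm{OPT}=F(\Gamma)\le(R/\rho)F(\rho\Gamma)=RV$. By (3.6), trying $\vartheta=0,\dots,U$ gives the ratio $R$.

Keeping only the terms $\ell\ge m+1$ in (3.7) yields $\rho V\ge\vartheta^\circ(m+1-\gamma\rho\Gamma)/\gamma$, that is, $\Gamma\vartheta^\circ\le\tau V$. Now try the thresholds $t_{k+1}-1$, $k\in[K]$, of the $(1+\varepsilon/\tau,0,U)$-ladder. One of them lies in $[\vartheta^\circ,(1+\varepsilon/\tau)\vartheta^\circ]$. By (3.6) its answer has value at least $(1-\varepsilon)V$. Lemma 5(ii) bounds the number of calls. □

**Corollary 11.** *Let $X\subseteq\mathbb N^n$, $0\le d\le c$ and $0<\varepsilon<1$. With $\mathcal O(1+\Gamma\varepsilon^{-1}\log U)$ calls to a $(1+\frac{\varepsilon}{2\Gamma})$-oracle, all with $c'=d$, one finds a solution of the maximization CRC of value at least $(1-2\varepsilon)\mathrm{OPT}$.*

*Proof.* Apply Theorem 10 with $\beta=0$. Here $m=\Gamma$, $R=\rho/(1-\varepsilon/2)$ and $\tau\le2\Gamma+1$. Finally, $(1-\varepsilon)/R\ge(1-\varepsilon)(1-\varepsilon/2)^2\ge1-2\varepsilon$. □

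### 3.1 Lower Bounds for Maximization

We first show that the ratio $R$ is optimal. In particular, Theorem 9 with $\sigma=\rho$ has the optimal ratio whenever $\rho\Gamma$ is an integer.

**Theorem 12.** *Fix $\rho\ge1$, $\Gamma\ge1$ and $\beta\in[0,1)$. On instances satisfying (3.1), no randomized black-box reduction has a ratio smaller than $R$, however many calls it makes.*

*Proof.* For $\rho=1$ we have $R=1$, so let $\rho>1$. Choose $n=m$ if the first term in (3.5) is present and attains the maximum. Otherwise choose $n=m+1$. Let $C$ and $D$ be positive integers such that $\gamma C$ and $Dn/\rho$ are integral. Put $c_j=C$, $d_j=\gamma C$ and $u_j=D$.

Let $X_0$ consist of all $x\in\{0,\dots,D\}^n$ with $\sum_jx_j\le Dn/\rho$ that have at most one entry strictly between $0$ and $D$. Let $p=D\mathbb 1$. A point of $X_0$ with entry sum $t$ has robust value $C(t-\gamma\min\{t,\Gamma D\})$, which is non-decreasing in $t$. Therefore
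$$\frac{f(p)}{\max_{x\in X_0}f(x)}=\frac{\rho(n-\gamma\Gamma)}{n-\gamma\min\{n,\rho\Gamma\}}=R .$$

Fix a query. The functions $\varphi_j(v)=Cv-(c'_jv-\alpha)^+$ are concave and vanish at $0$. Order the variables by non-increasing $g_j=\varphi_j(D)^+$. Fill them in this order, each up to $D$, until the sum is $Dn/\rho$. Then reset to zero those with $g_j=0$. The resulting point $z\in X_0$ satisfies
$$H(z)\ge\sum_j\frac{z_j}{D}\,g_j\ge\frac1\rho\sum_jg_j\ge\frac1\rho\max\{H(p),0\}.$$
So a maximizer of $H$ on $X_0$ is a valid answer both for $X_0$ and for $X_0\cup\{p\}$.

With these answers, the output has the same distribution on both instances. It lies in $X_0$ with probability at least $2/3$, as the reduction must succeed on $X_0$. On $X_0\cup\{p\}$, such an output misses the optimum by a factor of at least $R$. □

With $\varepsilon=(\sigma-1)/\beta$, the next theorem shows that the number of calls in Theorem 9 has the right order for fixed $\beta$.

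**Theorem 13.** *Let $0<\beta<1$, $\varepsilon>0$ and $K=\lfloor\gamma/(8\varepsilon)\rfloor\ge1$. On instances satisfying (3.1) with $n=4\Gamma+1$, every randomized black-box reduction with ratio $1+\varepsilon$ needs at least $2K/3-1$ calls, even with an exact oracle.*

*Proof.* Let $C$ be a positive integer such that $\gamma C$ is integral. We use a set $Y$ of $4\Gamma$ variables with $c_j=C$, $d_j=\gamma C$, and a last variable with $c_n=1$, $d_n=0$.

For $k\in[K]$ let $p^k$ equal $2k-1$ on $Y$. Let its last entry be the non-negative integer $C\Gamma\big(8K-(4-\gamma)(2k-1)\big)$. Then $f(p^k)=8KC\Gamma$.

Let $X_0$ consist of all points $p^k+\mathbb 1_S-\mathbb 1_T$, where $k\in[K]$ and $S,T\subseteq Y$ are disjoint sets of size $\Gamma$. These points have robust value $(8K-\gamma)C\Gamma$. Since $8K/(8K-\gamma)>1+\varepsilon$, the reduction must output $p^k$ on $X_0\cup\{p^k\}$. We supply the same bounds $u_j=8KC\Gamma$ for all $k$.

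Say that a query *exposes* $k$ if more than $2\Gamma$ variables $j\in Y$ have $c'_j>0$ and $\alpha/c'_j\in(2k-2,2k)$. These intervals are disjoint, so a query exposes at most one $k$.

If $k$ is not exposed, at least $2\Gamma$ variables of $Y$ have a term of $H$ that is affine on $[2k-2,2k]$. Split $2\Gamma$ of them into sets $S$ and $T$ of size $\Gamma$. The values of $H$ at the two points $p^k\pm(\mathbb 1_S-\mathbb 1_T)$ average to $H(p^k)$. So a maximizer of $H$ on $X_0$ is an exact answer for $X_0\cup\{p^k\}$.

Choose $k$ uniformly at random and argue as in Theorem 7. A reduction with $q$ calls succeeds with probability at most $(q+1)/K$. □

### 3.2 Robust Unbounded Knapsack Problems

We close with the *General Robust Unbounded Knapsack Problem* (RUKP) of [5]. It is given by a positive integral capacity $W$, positive integral weights $w_j$, costs $c_j$, deviations $d_j,\Delta w_j\in\mathbb N$, and budgets $\Gamma_c,\Gamma_w\in[n]$. The task is
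$$\max_{x\in\mathbb N^n}\ c^{\mathrm T}x-\operatorname{top}_{\Gamma_c}\big((d_jx_j)_j\big)\qquad\text{s.t.}\qquad w^{\mathrm T}x+\operatorname{top}_{\Gamma_w}\big((\Delta w_jx_j)_j\big)\le W .$$
In [5] a polynomial algorithm is given only for $\Delta w=0$ and constant $\beta>0$, with ratio $2+\varepsilon$.

We use the FPTAS of Lawler [8] for *Multiple-Choice Knapsack*. There, items with non-negative weights and profits are partitioned into classes. One picks at most one item per class, within a given capacity, so as to maximize the profit.

**Theorem 14.** *RUKP with $d\le c$ has an FPTAS.*

*Proof.* Let $0<\varepsilon<1/3$. As in the appendix of [5], we round multiplicities geometrically. Let $Q=\{t_1,\dots,t_K\}$ come from the $(1+\varepsilon,0,W)$-ladder, so that $K=\mathcal O(1+\varepsilon^{-1}\log W)$. Let $X'$ be the set of feasible points in $Q^n$.

Round each entry of $x^*$ down to $Q$. This preserves feasibility, and by Lemma 5(i) the result $x'$ satisfies $x'\ge x^*/(1+\varepsilon)$. Since $d\le c$, the objective $f$ is a minimum of linear functions with non-negative coefficients. Hence $f(x')\ge\mathrm{OPT}/(1+\varepsilon)$.

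By Lemma 4, a point $x\in Q^n$ is feasible if and only if
$$\sum_{j\in[n]}\big(w_jx_j+(\Delta w_jx_j-\xi)^+\big)\le W-\Gamma_w\xi\tag{3.8}$$
holds for one of the at most $nK$ values $\xi=\Delta w_jt_k$. These values include $0$.

Fix such a $\xi$ with $\Gamma_w\xi\le W$. Maximizing $h_\vartheta$ over $Q^n$ subject to (3.8) is a Multiple-Choice Knapsack Problem. Class $j$ has one item for each $t\in Q$, with profit $c_jt-(d_jt-\vartheta)^+\ge0$. Run Lawler's scheme for every $\xi$ and keep the best result. This is a $(1+\frac\varepsilon{2\Gamma_c})$-oracle for the queries $(d,\vartheta)$ on $X'$, and it runs in time polynomial in the input size and $1/\varepsilon$.

Now apply Corollary 11 to $X'$ with $U=\max\{1,W\max_jd_j\}$. After polynomially many calls we have a feasible solution of value at least $\frac{1-2\varepsilon}{1+\varepsilon}\,\mathrm{OPT}\ge(1-3\varepsilon)\,\mathrm{OPT}$. □
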